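\documentclass[reprint,aps,pra,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Two measurement bases are informationally complete for algebraic pure states:\\ a short self-contained proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A basic question in quantum tomography is how few measurement bases can identify a state from a given class. Feng \textit{et al.}\ showed that the exact outcome probabilities in two bases distinguish all pure states with algebraic amplitudes from one another. One basis is the computational basis. The other is a Fourier or Hadamard basis with phase shifts whose angles are algebraic and have distinct nonzero pairwise distances. Their proof quotes the Lindemann--Weierstrass theorem, which carries nearly all of the difficulty. Here we prove their theorem in every dimension, in about a page, without quoting any transcendence result. Two distinct states with equal statistics would yield a linear functional that vanishes on all multiples of one polynomial, and a single interpolation shows that this is impossible. The argument needs no auxiliary prime, determinant or generating function.
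\end{abstract}

\maketitle

Pauli asked whether the position and momentum distributions of a particle fix its wave function~\cite{pauli}. In dimension $d\ge 2$, the analogous question is how many orthonormal bases are needed to tell all pure states apart. Two are never enough~\cite{flammia,carmeli}, while four well-chosen bases always are~\cite{mondragon,jaming}.

Feng \textit{et al.}~\cite{feng} found that two explicit bases do suffice if the probabilities are known exactly and all candidate states have algebraic amplitudes. They write the amplitudes in polar form and expand the probabilities in sines and cosines. They then derive a trigonometric independence lemma from the Lindemann--Weierstrass theorem~\cite{lindemann,weierstrass} and solve for the phases. Recently, Xiao and Zhou~\cite{xiao} showed that one exact probability, for a different projector, distinguishes all density matrices with algebraic entries. By working with the difference of two density matrices, they reach the Lindemann--Weierstrass theorem in a few lines. Their reduction adapts directly to the two-basis setting, and we use it.

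Both arguments leave the hard step to a citation. Some transcendence argument is unavoidable, since the two-basis theorem for a single qubit already implies that $\pi$ is transcendental (Remark~\ref{rem:pi}). With the reduction down to a few lines, it is this step that remains to be simplified. Its standard elementary proofs use either divisibility by a large auxiliary prime~\cite{baker,popescu}, or the rationality and the poles of a generating function, as in the work of Beukers, B\'ezivin and Robba~\cite{bbr}.

In this work we give a complete proof of the main theorem of Ref.~\cite{feng}, including the transcendence step. We combine Hermite's integral~\cite{hermite} with the idea from Ref.~\cite{bbr} of proving that the auxiliary integers vanish. The simplification is to treat these integers as values of one linear functional on a basis of a polynomial ideal. The functional then vanishes on the whole ideal, and the contradiction comes from an interpolating polynomial that needs no size estimate and no arithmetic property.

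\section{The Pauli problem for algebraic states}

\noindent\textbf{Motivation.---}
Write a pure state in the computational basis as
\begin{equation}
\ket{\psi}=\sum_{s=0}^{d-1}\gamma_s\ket{s}.
\end{equation}
Following Ref.~\cite{feng}, call it \textit{algebraic} if every $\gamma_s$ is an algebraic number, and let $\mathbb{P}_A$ be the set of such states. This set contains the output of every finite Clifford + T circuit on a computational-basis input.

\vspace{6pt}
\noindent\textbf{Asymptotic information completeness.---}
A family of bases is \textit{informationally complete with respect to} $\mathbb{P}_A$ if any two states of $\mathbb{P}_A$ with the same outcome probabilities in these bases agree up to a global phase. Normalising vectors with entries in $\mathbb{Q}(i)$ shows that $\mathbb{P}_A$ is dense among all pure states. For this reason Ref.~\cite{feng} calls the property \textit{asymptotic} information completeness. It makes no assertion about states outside $\mathbb{P}_A$.

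\section{The two-basis scheme and its information completeness}

\noindent\textbf{Scheme.---}
Let $U$ be the Fourier matrix, with entries $d^{-1/2}e^{2\pi i sl/d}$. For $d=2^n$ we also allow $U=H^{\otimes n}$, where $H$ is the Hadamard gate. Let $D=\operatorname{Diag}\{e^{i\theta_0},\dots,e^{i\theta_{d-1}}\}$. The bases of Ref.~\cite{feng} are
\begin{equation}
\mathcal{B}_1=\{\ket{s}\}_{s=0}^{d-1},\qquad
\mathcal{B}_2=\{DU\ket{s}\}_{s=0}^{d-1}.
\label{eq:bases}
\end{equation}
The angles $\theta_s$ are real algebraic numbers such that
\begin{equation}
\begin{gathered}
|\theta_s-\theta_l|,\quad 0\le s<l\le d-1,\\
\text{are nonzero and pairwise distinct.}
\end{gathered}
\label{eq:angles}
\end{equation}
An example is $\theta_s=2^s-1$.

The word ``nonzero'' is left implicit in Ref.~\cite{feng}, and stating it loses nothing. For $d\ge3$ it follows from distinctness, because two equal angles would be equally far from a third. For $d=2$ it is necessary, because with $\theta_0=\theta_1$ the states $(\ket0\pm i\ket1)/\sqrt2$ have the same statistics.

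\begin{theorem}[Two bases distinguish algebraic qudit and multi-qubit states; Theorem~1 of Ref.~\cite{feng}]
\label{thm:main}
Let $d\ge2$, and let $\theta_0,\dots,\theta_{d-1}$ be any real algebraic numbers satisfying \eqref{eq:angles}. For either choice of $U$, the bases \eqref{eq:bases} are informationally complete with respect to $\mathbb{P}_A$.
\end{theorem}

We outline the argument here and give it in full in Methods.

\vspace{6pt}
\noindent\textbf{Sketch of the proof.---}
Two distinct states with the same statistics give a nontrivial relation $\sum_k b_ke^{a_k}=0$, with algebraic $b_k$ and distinct algebraic $a_k$. Multiplying it by its conjugates makes it Galois invariant. For a polynomial $f$, put
\[
J(f)=\sum_k b_k\,(f+f'+f''+\cdots)(a_k).
\]
Invariance and the relation together show that suitable rescaled values of $J$ are integers of modulus less than one. It follows that, for some $N$, $J(f)=0$ whenever $f$ vanishes to order at least $N$ at every $a_k$. Now choose a polynomial $g$ whose derivatives of orders $0,\dots,N$ at $a_k$ all equal the complex conjugate $\overline{b_k}$. Then $g-g'$ vanishes to order at least $N$ at every $a_k$, yet $J(g-g')=\sum_k|b_k|^2>0$.

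\vspace{6pt}
\noindent\textbf{Discussions on the need for transcendence.---}
The smallest case of the theorem already contains a classical transcendence result.

\begin{remark}
\label{rem:pi}
The case $d=2$ of Theorem~\ref{thm:main} implies that $e^{i\theta}$ is transcendental for every real algebraic $\theta\neq0$, and hence that $\pi$ is transcendental.
\end{remark}

\begin{proof}
Take $\theta_0=0$ and $\theta_1=\theta$. The orthogonal states $(\ket0\pm ie^{i\theta}\ket1)/\sqrt2$ give the uniform distribution in both bases. If $e^{i\theta}$ were algebraic, both would lie in $\mathbb{P}_A$, contrary to the theorem. Since $e^{i\pi}=-1$, the number $\pi$ is not algebraic.
\end{proof}

\noindent\textbf{Understanding other proofs within this framework.---}
In view of Remark~\ref{rem:pi}, we compare complete proofs, each consisting of a reduction followed by a transcendence argument. Our reduction is that of Xiao and Zhou~\cite{xiao}, with $\mathcal{B}_1$ used to remove the diagonal terms. It makes the polar coordinates, the trigonometric lemma and the separate qubit calculation of Ref.~\cite{feng} unnecessary.

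The transcendence argument starts from classical material. The product over conjugates goes back to Lindemann and Weierstrass~\cite{lindemann,weierstrass}; see Ref.~\cite{evertse} for the form in which coefficients and exponents are conjugated together. The sum of all derivatives, its integral formula, and the use of high powers of a polynomial $A$ with roots $a_k$ are due to Hermite~\cite{hermite}. The proofs differ in how they reach a contradiction, as summarised in Table~\ref{tab}.

The classical proofs need auxiliary values that are at once small, integral and nonzero. Hermite obtained nonvanishing from a determinant. Later proofs~\cite{baker,popescu} take a large prime $p$ and evaluate $J$ on each of the polynomials $A^p/(x-a_k)$. They show by divisibility in a ring of algebraic integers that every value is nonzero, and then multiply the values together. In our proof, smallness and integrality are needed only for the polynomials $x^jA^t$, and nonvanishing only for $g-g'$. Linearity connects the two.

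The closest argument is that of Beukers, B\'ezivin and Robba~\cite{bbr}, reviewed for integer exponents by Klazar~\cite{klazar}. In our notation, they prove that $\sum_r J(x^r)z^r$ is a rational function, and then show that its poles are incompatible with a differential equation. Step~2 below is their rationality statement in dual form, and the identity \eqref{eq:telescope} is dual to their differential equation. Working directly with polynomials shortens both parts. Divisibility by a factorial is read off from derivatives instead of from partial fractions. The basis $x^jA^t$ with $j<\deg A$ replaces an induction over a two-parameter array. Interpolation replaces the analysis of poles. We are not aware of an earlier proof in this form.

\begin{table*}[t]
\begin{ruledtabular}
\begin{tabular}{lll}
\textbf{Method} & \textbf{Auxiliary objects} & \textbf{Needed beyond integrality and a size bound}\\
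\hline
Auxiliary prime~\cite{baker,popescu} & $A^p/(x-a_k)$ for each $k$ & Choice of a prime $p$; nondivisibility of each value;\\
 & & rationality of the product of the values\\
Generating function~\cite{bbr,klazar} & A power series and a two-parameter & Induction over the array to prove rationality;\\
 & array of coefficients & a differential equation; orders of poles\\
This work & $x^jA^t$ with $j<\deg A$ & Linearity and one interpolation\\
\end{tabular}
\end{ruledtabular}
\caption{\textbf{Comparison of proofs of the transcendence step.} References~\cite{feng,xiao} quote this step without proof. All three methods begin by multiplying a relation by its conjugates.}
\label{tab}
\end{table*}

\section{Discussions}

The proof covers every dimension, every admissible choice of angles, and both the Fourier and the Hadamard version of the scheme. It uses only the distribution in $\mathcal{B}_1$ and one probability from $\mathcal{B}_2$. It also applies unchanged to two density matrices with algebraic entries, in line with Ref.~\cite{xiao}.

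The gain over earlier work lies in the transcendence step, which is proved below for arbitrary algebraic exponents and so gives the full Lindemann--Weierstrass theorem. Like the original result, Theorem~\ref{thm:main} concerns exact probabilities. We claim no bound on sample complexity or on stability under noise.

\section*{Methods}

\subsection{Definitions and algebraic background}

An \textit{algebraic integer} is a complex root of a monic polynomial in $\mathbb{Z}[x]$. Besides calculus and linear algebra, we use only the following textbook facts~\cite{lang}.

(i) The algebraic numbers form a field closed under complex conjugation. Any finitely many of them lie in a finite Galois extension $K\subset\mathbb{C}$ of $\mathbb{Q}$. An element of $K$ fixed by the Galois group is rational.

(ii) The algebraic integers form a ring whose rational elements are the ordinary integers. Every algebraic number has a positive integer multiple in this ring.

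\subsection{Linear independence of exponentials}

\begin{lemma}[Lindemann--Weierstrass]
\label{lem}
Let $a_1,\dots,a_m$ be distinct algebraic numbers, and let $b_1,\dots,b_m$ be algebraic numbers with
\begin{equation}
\sum_{k=1}^m b_ke^{a_k}=0.
\label{eq:relation}
\end{equation}
Then every $b_k$ is zero.
\end{lemma}

\begin{proof}
Suppose not, and discard the terms with $b_k=0$. Let $K\subset\mathbb{C}$ be a finite Galois extension of $\mathbb{Q}$ containing all $a_k$ and $b_k$, with Galois group $\Gamma$.

\vspace{4pt}
\noindent\textit{Step 1. We may assume that $\Gamma$ permutes the pairs $(a_k,b_k)$.}
Using formal symbols with $X^aX^{a'}=X^{a+a'}$, expand the product
\[
\prod_{\sigma\in\Gamma}\ \sum_{k=1}^m\sigma(b_k)\,X^{\sigma(a_k)}
\]
and collect terms. The result is nonzero. Indeed, if exponents are ordered by real part and then by imaginary part, the largest one arises only once, from the largest exponent in each factor. Applying any $\tau\in\Gamma$ to all coefficients and exponents permutes the factors, so it permutes the collected terms. Finally, substituting $e^a$ for $X^a$ turns the factor with $\sigma=\mathrm{id}$, and hence the product, into zero. We replace \eqref{eq:relation} by this new relation and keep the notation.

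\vspace{4pt}
\noindent\textit{Step 2. A functional that vanishes on an ideal.}
Choose an integer $q\ge1$ such that all $qa_k$ and $qb_k$ are algebraic integers, and put
\[
A(x)=\prod_{k=1}^m(qx-qa_k).
\]
Its coefficients are algebraic integers fixed by $\Gamma$, so $A\in\mathbb{Z}[x]$. For $f\in\mathbb{C}[x]$, let $\tilde f=f+f'+f''+\cdots$, a finite sum, and define the $\mathbb{C}$-linear functional
\[
J(f)=\sum_{k=1}^m b_k\tilde f(a_k).
\]
We claim that, for some $N\ge1$, $J$ vanishes on every multiple of $A^N$.

Since $(e^{-x}\tilde f)'=-e^{-x}f$, integration along the segment from $0$ to $a$ gives $\tilde f(a)=e^a\tilde f(0)-\int_0^ae^{a-x}f(x)\,dx$. By \eqref{eq:relation}, the terms containing $\tilde f(0)$ cancel in $J(f)$, so
\begin{equation}
J(f)=-\sum_{k=1}^m b_k\int_0^{a_k}e^{a_k-x}f(x)\,dx.
\label{eq:integral}
\end{equation}

Take $f=x^jA^t$ with integers $0\le j<m$ and $t\ge0$. For $r<t$, the derivative $f^{(r)}$ vanishes at every $a_k$. For $r\ge t$, the polynomial $f^{(r)}/t!$ has integer coefficients, because $(x^u)^{(r)}=r!\binom{u}{r}x^{u-r}$, and its degree is at most $m(t+1)-1$. Therefore
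\begin{equation}
\frac{q^{m(t+1)}}{t!}\,J(x^jA^t)
\label{eq:integer}
\end{equation}
is an algebraic integer. By Step~1 it is fixed by $\Gamma$, so it lies in $\mathbb{Z}$.

The segments in \eqref{eq:integral} are fixed and $j<m$, so $|J(x^jA^t)|\le C^{t+1}$ for a constant $C$ independent of $j$ and $t$. The integer \eqref{eq:integer} thus has modulus at most $(q^mC)^{t+1}/t!$, which tends to zero. Hence there is an $N\ge1$ with
\[
J(x^jA^t)=0\qquad(0\le j<m,\ t\ge N).
\]
The polynomials $x^jA^t$ with $0\le j<m$ and $t\ge0$ include exactly one of each degree, so they span $\mathbb{C}[x]$. Those with $t\ge N$ therefore span $A^N\mathbb{C}[x]$, which proves the claim.

\vspace{4pt}
\noindent\textit{Step 3. Interpolation.}
Choose $g\in\mathbb{C}[x]$ such that
\[
g(a_k)=g'(a_k)=\dots=g^{(N)}(a_k)=\overline{b_k}\qquad(1\le k\le m).
\]
Such a $g$ exists: on polynomials of degree less than $m(N+1)$, the linear map recording these $m(N+1)$ values is injective by counting roots, and hence is onto. The polynomial $g-g'$ vanishes to order at least $N$ at each $a_k$, so it is a multiple of $A^N$. By Step~2, $J(g-g')=0$. But the sum of $g-g'$ and all its derivatives telescopes to $g$, so
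\begin{equation}
J(g-g')=\sum_{k=1}^m b_k\,g(a_k).
\label{eq:telescope}
\end{equation}
The right-hand side is $\sum_k|b_k|^2>0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\ket\psi,\ket{\psi'}\in\mathbb{P}_A$ have the same outcome probabilities in both bases. The matrix $\Delta=\ket\psi\!\bra\psi-\ket{\psi'}\!\bra{\psi'}$ has algebraic entries, and agreement in $\mathcal{B}_1$ says that its diagonal is zero. For either choice of $U$, the basis $\mathcal{B}_2$ contains
\[
\ket v=DU\ket0=\frac1{\sqrt d}\sum_{s=0}^{d-1}e^{i\theta_s}\ket s .
\]
Agreement on this outcome gives
\[
0=d\,\bra v\Delta\ket v=\sum_{s\ne l}\Delta_{sl}\,e^{i(\theta_l-\theta_s)}.
\]
The exponents $i(\theta_l-\theta_s)$, for ordered pairs $s\ne l$, are algebraic, and they are distinct by \eqref{eq:angles}. Lemma~\ref{lem} gives $\Delta=0$. Hence $\ket\psi$ and $\ket{\psi'}$ agree up to a global phase.
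\end{proof}

\end{document}
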